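\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mP}{\mathcal P}
\newcommand{\hP}{\widehat P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Rad}{\operatorname{Rad}}

\title{Simultaneous robust estimation of the regression function\\
and the noise level, with no penalty to calibrate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

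\begin{abstract}
We study least-squares regression over a convex class when the data are heavy-tailed and an adversary replaces $N$ of the $n$ observations. Finocchio, Derumigny and Proksch estimate the regression function and the noise level $\sigma^*$ jointly. They need four moments, an upper bound on $\sigma^*$, and two parameters matched to the complexity of the problem. We construct an estimator that needs only the constants of an $L^q$--$L^2$ norm equivalence, for some $q>2$. It satisfies an oracle inequality for an arbitrary penalty, adapts to $N$ and to the confidence level, and pays the optimal price $\sigma^*(N/n)^{1-2/q}$ for the outliers. In the error on the noise level, the complexity term is squared.

In $s$-sparse linear regression in dimension $d$, with four moments, the error on $\sigma^*$ is of order $\sigma^*\{s\log(ed/s)/n+\sqrt{(N+1)/n}\}$. We show that this rate is minimax when $s\le d^{1/2-\kappa}$ for a fixed $\kappa>0$.
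\end{abstract}

\section{Introduction}

A real response $Y$ is to be predicted from a covariate $X$ by a function in a convex class $\mF$. The targets are the minimizer $f^*$ of the mean squared error over $\mF$ and the noise level $\sigma^*=\E[(Y-f^*(X))^2]^{1/2}$. The variables may have few moments, and $N$ of the $n$ observations may be outliers in both $X$ and $Y$. When $\mF$ is large, a penalty is used to favor simple functions, and its correct weight depends on the unknown distribution.

Lecu\'e and Lerasle~\cite{LL} treat this problem by median-of-means (MOM) when the noise level is known. Finocchio, Derumigny and Proksch~\cite[Theorem~3.3]{FDP} estimate $f^*$ and $\sigma^*$ together. Their procedure has three inputs: a bound $\sigma_+\ge\sigma^*$, a number of blocks $K$ that exceeds both $32N$ and a complexity threshold $K^*$, and a weight $\mu$ computed from the complexity function of the class. Under fourth moment conditions, both errors are of order $\sigma_+\sqrt{K/n}$. A loose bound $\sigma_+$ therefore degrades the rates, and their data-driven substitute for it costs a factor that grows with the signal-to-noise ratio.

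Our main result, Theorem~\ref{thm.main}, dispenses with these three inputs and improves the rates. Let $r_*$ be the localized Rademacher complexity of the functions whose penalty does not exceed that of $f^*$. Given $q>2$ moments, a single estimator satisfies, with probability at least $1-e^{-t}$,
\begin{gather*}
\|\widehat f-f^*\|_2\lesssim r_*+\sigma^*\omega,\qquad
|\widehat\sigma-\sigma^*|\lesssim \frac{r_*^2}{\sigma^*}+\sigma^*\omega,\\
\omega=\Big(\frac Nn\Big)^{1-2/q}+\Big(\frac tn\Big)^{(1-2/q)\wedge(1/2)},
\end{gather*}
whenever $t\ge1$ and $N+t$ is at most a small multiple of $n$. The penalty need not be a norm, since we use only the order that it induces on $\mF$.

The square on $r_*$ bears on a question raised in~\cite[Section~4.1]{FDP}: is $\sqrt{s\log(ed/s)/n}$ the minimax rate for the noise level in sparse regression? With four moments and fixed confidence, the answer is yes when $N$ is of order $s\log(ed/s)$, and no when $N+1\ll s\log(ed/s)\ll n$.

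Several other works cover parts of this problem. Oliveira and Resende~\cite{OR} obtain the optimal dependence on $N$ by trimmed means, under weaker moment conditions than ours. Their estimator is unpenalized and takes $N$ and $t$ as inputs. Kwon, Lecu\'e and Lerasle~\cite{KLL} tune hyperparameters by a robust form of cross-validation, at the cost of a union bound over the candidates and of training on subsamples of size $O(n/N)$. The square-root Slope of Minsker, Ndaoud and Wang~\cite{MNW} is tractable and adapts to $s$ and $\sigma^*$, for sub-Gaussian designs with outliers in the responses only. Li and Neykov~\cite{LN} and Mendelson~\cite{M26} replace Rademacher complexities by local entropies and Gaussian widths, which can be smaller. Both require a bound on the noise level and knowledge of the $L^2$ metric up to constants. For sparse regression with Gaussian noise and no outliers, second-order rates for $\sigma^*$ were obtained by Sun and Zhang~\cite{SZ}. To our knowledge, neither the calibration-free oracle inequality nor the second-order rate was available for general classes under adversarial contamination. Table~\ref{tab} compares the closest results.

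\begin{table}[ht]
\centering\small
\begin{tabular}{l|cccc}
Estimator & Penalty & Inputs & Price of outliers & Rate on $\sigma^*$\\ \hline
Minmax MOM \cite{LL} & norm & noise level, complexity & $\sqrt{N/n}$ & --\\
Joint MOM \cite{FDP} & norm & $\sigma_+,K,\mu$ & $\sqrt{N/n}$ & first order\\
Trimmed mean \cite{OR} & none & $N,t$ & optimal & --\\
\textbf{Theorem~\ref{thm.main}} & arbitrary & moment constants & optimal & second order
\end{tabular}
\caption{Robust least-squares estimators over a general convex class.}\label{tab}
\end{table}

Section~\ref{sec.frame} sets out the model and builds the estimator. Sections~\ref{sec.gen} and~\ref{sec.sparse} give the results for general classes and for sparse regression. Section~\ref{sec.disc} discusses the method, its sources and its limits. All proofs are in the appendices.

\section{Notation and framework}\label{sec.frame}

\subsection{General notation}

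The law of $(X,Y)$ is $P$, and $PF$ is the integral of a function $F$ of $(x,y)$. We write $\|\cdot\|_p$ for the norm of $L^p(P)$, $|\cdot|_p$ for the $\ell_p$ norm and $|\beta|_0$ for the number of non-zero entries of $\beta$. For $b>0$, set
\[
[x]_b:=\max\{-b,\min(x,b)\},\qquad \lambda_b(x):=\min(|x|/b,1).
\]
The function $\lambda_b$ is subadditive. The positive constants $c,C$ may change from line to line. They depend only on $q,\theta$ below, and also on $L$ in the sparse case.

We take for granted the measurability of suprema and of the selections in Lemma~\ref{lem.wit}. It follows from the usual projection and selection theorems when $\mF$ and the penalty are measurably parametrized by a Polish space.

\subsection{Mathematical framework}

Let $\ell_f(x,y):=(y-f(x))^2$ and $\Risk(f):=P\ell_f$. Let $f^*$ minimize the risk over the convex class $\mF\subset L^2(P)$, and put
\[
\zeta(x,y):=y-f^*(x),\quad \sigma^*:=\|\zeta\|_2<\infty,\quad h_f:=f-f^*,\quad \mE(f):=\Risk(f)-\sigma^{*2}.
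\]
Convexity gives
\begin{equation}\label{eq.conv}
P(\zeta h_f)\le0,\qquad\text{hence}\qquad \|h_f\|_2^2\le\mE(f),\qquad f\in\mF.
\end{equation}
Theorem~\ref{thm.main} uses convexity only through~\eqref{eq.conv}, so it also covers any class that contains the conditional mean of $Y$.

\begin{assump}\label{ass}
For known $q>2$ and $\theta\ge1$, we have $\|\zeta\|_q\le\theta\sigma^*$ and $\|h_f\|_q\le\theta\|h_f\|_2$ for all $f\in\mF$.
\end{assump}

This assumption says nothing about the scale of the noise. The moment conditions of~\cite{FDP} imply it with $q=4$ and, in the notation of that paper, $\theta=\theta_1\vee\kappa_+^{1/4}$.

The clean dataset $\mD$ consists of $n=2m$ independent draws from $P$. We observe an element of $\mD(N)$, the set of datasets that differ from $\mD$ in at most $N$ positions. Both the positions and the new values may depend on all of $\mD$.

Finally, we are given a penalty $\pi:\mF\to\R$, which can be any function. We write $g\preceq f$ when $\pi(g)\le\pi(f)$.

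\subsection{Construction of the estimator}\label{sec.est}

Set $\nu:=q/(q-2)$, $\bar\nu:=\nu\vee2$ and
\begin{equation}\label{eq.const}
\alpha:=\frac1{20}\Big(\frac3{16\theta^2}\Big)^{\nu},\quad
B:=\frac{26\theta^2}{\alpha^2},\quad
A:=6B^\nu(2\cdot10^4)^{\nu-1},\quad
\gamma:=\frac{\alpha^2}{10^7\sqrt A}.
\end{equation}

\noindent\textbf{STEP 1. Two halves.}
Let $\hP_1$ and $\hP_2$ be the empirical measures of the first and the last $m$ observed points. Their clean counterparts $P_1,P_2$ appear only in the proofs. The index $a$ always ranges over $\{1,2\}$.

\medskip\noindent\textbf{STEP 2. Initial scale.}
For $v>0$, let $\mA(v)$ be the set of $f\in\mF$ such that $\hP_1\lambda_v(Y-f)\le2\alpha$ and such that, for all $g\preceq f$ and $w\ge v$,
\[
\hP_1\lambda_w(Y-g)\le4\alpha\quad\Longrightarrow\quad \hP_2\lambda_w(Y-g)\le8\alpha .
\]
These sets increase with $v$. Define
\[
\widehat v:=\inf\{v\in2^{\mathbb Z}:\mA(v)\ne\emptyset\},\quad S:=4\widehat v/\alpha,\quad \mC_0:=\mA(S),\quad I_0:=[0,S^2].
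\]
If $\widehat v=0$, set $\mC_j:=\bigcap_{v>0}\mA(v)$ and $I_j:=\{0\}$ for $0\le j\le\lceil\log_2n\rceil$, and go to Step~5. If this intersection is empty, or if $\widehat v=\infty$, the output is arbitrary.

\medskip\noindent\textbf{STEP 3. Halving the radius.}
For $j=0,\dots,\lceil\log_2n\rceil-1$, put
\begin{equation}\label{eq.level}
\delta:=2^{-j},\quad r:=\delta S,\quad v:=r/\alpha,\quad u:=10^{-4}r^2,\quad \tau:=Ar^2\delta^{-\nu},\quad \tau':=Ar^2\delta^{-2\nu}.
\end{equation}
We suppress $j$ from the notation. Write $f\sim g$ when $\hP_2\lambda_v(f-g)\le4\alpha$, and define
\begin{align*}
\phi(f,g)&:=[\ell_f-\ell_g]_{\tau\wedge((\ell_f\wedge\ell_g)+Ar^2)},\\
\chi(f,g)&:=(\ell_f\wedge\tau)\,\Ind\{\ell_f>2(\ell_g+Ar^2)\},\\
\Pi(\mC,f)&:=\{(f',g)\in\mC\times\mF:\ f'\preceq f,\ g\preceq f,\ f'\sim g\}.
\end{align*}
Note that $\phi(f,g)=-\phi(g,f)$. Apply three filters in turn:
\begin{align}
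\mC'&:=\{f\in\mC_j:\ \max_a\hP_a\chi(f,g)\le64u\ \text{ for all }g\preceq f\text{ with }g\sim f\},\label{eq.f1}\\
\mC''&:=\{f\in\mC':\ |(\hP_1-\hP_2)\phi(f',g)|\le500u\ \text{ for all }(f',g)\in\Pi(\mC',f)\},\label{eq.f2}\\
\mC_{j+1}&:=\{f\in\mC'':\ \hP_1\phi(f,g)\le800u\ \text{ for all }g\in\mC''\}.\label{eq.f3}
\end{align}

\noindent\textbf{STEP 4. Intervals for the noise level.}
If $\mC_j=\emptyset$, set $I_{j+1}:=\emptyset$. Otherwise set
\[
\Sigma_j:=\sup_{f\in\mC_j}\ \inf_{(f',g)\in\Pi(\mC_j,f)}\hP_1(\ell_g\wedge\tau'),\qquad
I_{j+1}:=I_j\cap[\Sigma_j-2v^2,\Sigma_j+2v^2].
\]

\noindent\textbf{STEP 5. Output.}
Take any $\widehat f$ in the last non-empty set $\mC_j$, and any $\widehat\sigma^2$ in the last non-empty interval $I_j$.

\section{Results for a general class $\mF$}\label{sec.gen}

\subsection{Complexity parameter}

Let $\xi_1,\dots,\xi_m$ be Rademacher variables independent of $\mD$. For a class $H$ and a function $w$ of $(x,y)$, define on the clean data
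\[
\Rad(w,H):=\E\sup_{h\in H}\Big|\frac1m\sum_{i=1}^m\xi_iw(X_i,Y_i)h(X_i)\Big|.
\]
Given $f_0\in\mF$, let $H:=\{bh_g:0\le b\le1,\ g\preceq f_0\}$ and $H_r:=\{h\in H:\|h\|_2\le r\}$. Set
\begin{equation}\label{eq.rstar}
r_*(f_0):=\inf\{r>0:\ \Rad(1,H_r)\le\gamma r,\ \ \Rad(\zeta,H_r)\le\gamma r^2\}.
\end{equation}
Since $H$ is star-shaped, $\Rad(w,H_r)/r$ is non-increasing in $r$. Both inequalities in~\eqref{eq.rstar} therefore hold for every $r>r_*(f_0)$. No condition is placed on the complexity of the functions whose penalty exceeds $\pi(f_0)$.

\subsection{Main result in the general case}

Throughout, $\omega:=(N/n)^{1/\nu}+(t/n)^{1/\bar\nu}$, as in the introduction.

\begin{thm}\label{thm.main}
Grant Assumption~\ref{ass}. Let $t\ge1$ and $N+t\le cn$. Fix $f_0\in\mF$, put $\Delta^2:=\mE(f_0)+r_*^2(f_0)$, and suppose that $\sigma^*>0$ or $\Delta=0$. With probability at least $1-e^{-t}$, for every dataset in $\mD(N)$, the estimator of Section~\ref{sec.est} satisfies
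\begin{align}
\|\widehat f-f^*\|_2^2\le\Risk(\widehat f)-\Risk(f^*)&\le C(\Delta^2+\sigma^{*2}\omega^2),\label{eq.mainf}\\
|\widehat\sigma^2-\sigma^{*2}|&\le C(\Delta^2+\sigma^{*2}\omega).\label{eq.mains}
\end{align}
On the same event, at every level $j$ with $2^{-j}\sigma^*\ge C(\Delta+\sigma^*\omega)$,
\begin{equation}\label{eq.mainC}
f_0\in\mC_j\subset\{f\in\mF:\mE(f)\le C4^{-j}\sigma^{*2}\}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app.main}. The estimator does not depend on $f_0$, $N$ or $t$, so $f_0$ can be chosen to balance approximation error against complexity. The choice $f_0=f^*$ gives the bounds in the introduction. If $\sigma^*=r_*(f^*)=0$, recovery is exact.

\subsection{Sparsity equation}

Suppose now that $\pi=\|\cdot\|$ is a norm. For $\rho,\bar r>0$, let $\mathbb B:=\{h_f:f\in\mF,\ \|h_f\|\le\rho,\ \|h_f\|_2\le\bar r\}$, and consider the conditions
\begin{gather}
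\Rad(1,\mathbb B)\le\gamma\bar r,\qquad \Rad(\zeta,\mathbb B)\le\bar r^2,\label{eq.cb}\\
\|f\|\ge\|f^*\|+0.7\rho\quad\text{whenever }f\in\mF,\ \|h_f\|=\rho,\ \|h_f\|_2\le\bar r.\label{eq.se}
\end{gather}
Condition~\eqref{eq.cb} holds for $\bar r=r(\rho)$, where $r(\cdot)$ is the complexity function of~\cite[Section~3.1]{FDP} with its constant $\gamma_P$ set to $\gamma$. Condition~\eqref{eq.se} then follows from the sparsity equation of~\cite{LM}, as used in~\cite{FDP}, by~\cite[Lemma~6]{LL}.

\begin{cor}\label{cor.norm}
Grant Assumption~\ref{ass}, \eqref{eq.cb} and~\eqref{eq.se}. Then $r_*(f^*)\le\bar r/\gamma$. Moreover, work on the event of Theorem~\ref{thm.main} with $f_0=f^*$, and let $2^{-j}\sigma^*\ge C(\bar r+\sigma^*\omega)$. Any $\widehat f_j\in\mC_j$ that minimizes the norm over $\mC_j$, exactly or to within $\rho/2$, satisfies
\[
\|\widehat f_j-f^*\|\le C\rho\,\frac{2^{-j}\sigma^*}{\bar r},\qquad \mE(\widehat f_j)\le C4^{-j}\sigma^{*2}.
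\]
\end{cor}

The bounds of~\cite[Theorem~3.3]{FDP} are stated at a radius $\rho_K$ with $r(\rho_K)\asymp\sigma_+\sqrt{K/n}\lesssim\sigma^*$. We recover them, up to the values of the constants, by taking $q=4$, $\rho=\rho_K$, $t\asymp K$ and $2^{-j}\sigma^*\asymp r(\rho_K)$. The excess risk bound in that theorem also involves a complexity $r_Q$ of the squared class, which is absent from~\eqref{eq.mainf}.

\section{The high-dimensional sparse linear regression}\label{sec.sparse}

\subsection{Results for unknown sparsity and noise level}

Let $\mF=\{x\mapsto x^\top\beta:\beta\in\R^d\}$, take $\pi=|\beta|_0$, and write $\psi(s):=\sqrt{s\log(ed/s)/n}$ for $1\le s\le d$.

\begin{defi}
For $L\ge1$, let $\mP_s$ be the set of laws with $Y=X^\top\beta^*+\zeta$ such that:
\begin{enumerate}
\item $|\beta^*|_0\le s$, $\E[\zeta X]=0$ and $\E[XX^\top]=I_d$;
\item Assumption~\ref{ass} holds;
\item each coordinate of $X$ has $L^k$ norm at most $L\sqrt k$, for $1\le k\le4\nu\vee\log(ed)$.
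\end{enumerate}
\end{defi}

The noise may depend on $X$, and its level is unrestricted. For $q=4$ and $d\ge e^7$, the third condition follows from the weak moment condition of~\cite{FDP}. Let $\widehat\beta$ be the coefficient vector of $\widehat f$, and let $\widehat\beta^{(k)}$ keep its $k$ largest entries in absolute value.

\begin{thm}\label{thm.sparse}
Let $P\in\mP_s$, $\psi(s)\le c$, $t\ge1$ and $N+t\le cn$. There is $C_0=C_0(q,\theta,L)$ such that, with probability at least $1-e^{-t}$, for every dataset in $\mD(N)$,
\begin{equation}\label{eq.sp}
|\widehat\beta-\beta^*|_2\le C_0\sigma^*(\psi(s)+\omega),\qquad
|\widehat\sigma-\sigma^*|\le C_0\sigma^*(\psi^2(s)+\omega).
\end{equation}
Let $\widetilde s$ be the least $k\ge1$ with $|\widehat\beta-\widehat\beta^{(k)}|_2\le6C_0\widehat\sigma\psi(k)$. If $\omega\le2\psi(s)$, then on the same event $\widetilde s\le s$ and
\[
|\widehat\beta^{(\widetilde s)}-\beta^*|_p\le C\sigma^*s^{1/p}\sqrt{\log(ed/s)/n},\qquad 1\le p\le2.
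\]
\end{thm}

For $q=4$, the last bound holds with $s\log(ed/s)$ outliers and with probability $1-(s/ed)^s$. It is the bound of~\cite[Theorems~4.4 and~4.7]{FDP} with $\sigma^*$ in place of $\sigma_+$.

\subsection{Lower bounds}

\begin{thm}\label{thm.low}
Let $\theta\ge3\vee\sqrt q$, $t\ge3$ and $N+t\le n$.
\begin{enumerate}
\item Let $\psi(s)\le1$. For any estimator $\check\sigma$ there is $P\in\mP_s$ with $\sigma^*>0$ such that, with probability greater than $e^{-t}$,
\[
\sup_{\mD'\in\mD(N)}|\check\sigma(\mD')-\sigma^*|\ge c\sigma^*\Big\{\frac sn\log\Big(1+\frac d{s^2}\Big)+\omega\Big\}.
\]
\item Let $d=1$. For any estimator $\check f$ there is a law satisfying Assumption~\ref{ass}, with $\sigma^*>0$, such that $\sup_{\mD'\in\mD(N)}\|\check f(\mD')-f^*\|_2\ge c\sigma^*\omega$ with probability greater than $e^{-t}$.
\end{enumerate}
\end{thm}

Thus neither term in $\omega$ in Theorem~\ref{thm.main} can be improved. The rate for $\widehat\sigma$ in~\eqref{eq.sp} is minimax over $\mP_s$, jointly in $(n,d,s,N,t)$, whenever $\psi^2(s)\lesssim\omega$ or $s\le d^{1/2-\kappa}$ for a fixed $\kappa>0$.

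\section{From the comparison of two halves to risk bounds}\label{sec.disc}

Filter~\eqref{eq.f2} takes the place of the penalty weight. Among the functions that the clean first half compares wrongly with $f_0$, consider one of least penalty. It is independent of the clean second half, which exposes the error with high probability. That single disagreement disqualifies every function of equal or larger penalty, so no union bound over models is needed. The witness is defined from clean data, and the adversary can move its two scores only slightly. The argument therefore survives outliers that depend on both halves.

The same filter must keep $f_0$. The complexity~\eqref{eq.rstar} does not bound the empirical mean of $h_f^2$ from above, so a simple function could have large residuals on one half only. Filter~\eqref{eq.f1} removes such functions from the first argument of $\phi$, and the variable clipping level of $\phi$ handles the second argument. For the same reason, Step~4 takes an infimum of empirical risks instead of evaluating the risk at $\widehat f$.

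Several ingredients come from earlier work. Comparing two halves of a sample is the maximum discrepancy idea of~\cite{BBL}. Truncated loss differences appear in~\cite{AC}, and tournaments with an empirical distance check in~\cite{LuM}. Shrinking sets of candidates are used in~\cite{Kol}, and with halving radii in~\cite{M26}. Step~5 is Lepski's method in the form used in~\cite{DLLO}.

The results have four limitations. The estimator is not computationally efficient, and its constants are large. It needs $(q,\theta)$, and the constant $\gamma$ is smaller than its counterpart in~\cite{FDP}. The bound in a general penalty norm, in Corollary~\ref{cor.norm}, requires choosing a level $j$. Finally, our bounds on $\sigma^*$ need not match when $s$ is near or above $\sqrt d$ and $\psi^2(s)\gg\omega$.

\appendix

\section{Proof of Theorem~\ref{thm.main}}\label{app.main}

We analyze the initial scale, one halving step and one noise interval, and then combine the levels. The auxiliary results are in Appendix~\ref{app.aux}. Fix $f_0$, write $r_*=r_*(f_0)$ and assume $r_*<\infty$. Every event below is defined from the clean data, and its consequences hold for all datasets in $\mD(N)$.

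\subsection{The initial scale}

If $\|F\|_q\le2\theta\|F\|_2$ and $\|F\|_2\ge v>0$, H\"older's inequality gives
$\frac34\|F\|_2^2\le\|F\|_q^2\,P(|F|\ge v/2)^{1/\nu}$. By the choice of $\alpha$,
\begin{equation}\label{eq.sb}
P\lambda_v(F)\ge10\alpha .
\end{equation}
The moment condition holds for multiples of $h_g$. It also holds for $F=Y-g$, because $\|Y-g\|_q\le\theta(\sigma^*+\|h_g\|_2)\le2\theta\|Y-g\|_2$ by~\eqref{eq.conv}. We take $N\le\alpha n/8$, so the outliers change the mean of a $[0,1]$-valued function on either half by at most $\alpha/4$.

\begin{lem}\label{lem.dist}
Fix $v>r_*$. With probability at least $1-Ce^{-cn}$,
\[
|(\hP_a-P)\lambda_v(h)|\le\alpha/2\ \text{ for }h\in H_v,\qquad
\hP_a\lambda_v(h)\ge9\alpha\ \text{ for }h\in H\setminus H_v .
\]
On this event, if $f,g\preceq f_0$ and $\|h_f\|_2\le\alpha v$, then
\begin{equation}\label{eq.near}
\|h_g\|_2\le\alpha v\ \Longrightarrow\ f\sim g\ \Longrightarrow\ \|h_g\|_2\le v .
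\end{equation}
\end{lem}

\begin{proof}
Lemma~\ref{lem.contr} with $M=v^{-2}$ bounds the expected supremum of $|(P_a-P)\lambda_v(h)|$ over $H_v$ by $8\gamma\le\alpha/16$. Inequality~\eqref{eq.tal} gives the first claim. For the second, shrink $h$ to $vh/\|h\|_2\in H_v$ and use~\eqref{eq.sb}. Finally, $\|h\|_2\le\alpha v$ implies $\hP_2\lambda_v(h)\le3\alpha/2$ for $h\in H$, so~\eqref{eq.near} follows by subadditivity.
\end{proof}

\begin{lem}\label{lem.pilot}
Fix $v>0$. Each of the following holds with probability at least $1-Ce^{-cn}$.
\begin{enumerate}
\item Every $f\in\mA(v)$ satisfies $\Risk(f)<v^2$.
\item If $v\ge2(\sigma^*+\Delta)/\alpha$, then $f_0\in\mA(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem.wit} to
\[
G:=\{g\in\mF:\Risk(g)\ge v^2,\ P_1\lambda_v(Y-g)\le3\alpha\},\qquad E_g:=\{P_2\lambda_v(Y-g)>9\alpha\}.
\]
By~\eqref{eq.sb} and Hoeffding's inequality, $E_g$ fails with probability at most $e^{-cn}$ when $\Risk(g)\ge v^2$. Any $f\in\mA(v)$ with $\Risk(f)\ge v^2$ belongs to $G$. There is then $g\preceq f$ with $\hP_1\lambda_v(Y-g)\le4\alpha$ and $\hP_2\lambda_v(Y-g)>8\alpha$. This contradicts $f\in\mA(v)$.

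For the second claim, $P\lambda_v(\zeta)$ and $P\lambda_v(Y-f_0)$ are at most $\alpha/2$. By Hoeffding's inequality we may assume $\hP_a\lambda_v(\zeta)\le\alpha$ and $\hP_1\lambda_v(Y-f_0)\le\alpha$. Work also on the event of Lemma~\ref{lem.dist}. For $g\preceq f_0$ and $w\ge v$, the function $h=(v/w)h_g$ lies in $H$, and
\[
|\lambda_w(Y-g)-\lambda_v(h)|\le\lambda_v(\zeta).
\]
If $\hP_1\lambda_w(Y-g)\le4\alpha$, then $\hP_1\lambda_v(h)\le5\alpha$, so $h\in H_v$. It follows that $\hP_2\lambda_v(h)\le6\alpha$ and $\hP_2\lambda_w(Y-g)\le7\alpha$.
\end{proof}

\subsection{One halving step}

In this subsection and the next, $S$ is a fixed positive number with $S\ge\sigma^*$. We use the notation~\eqref{eq.level} and assume $r\ge100\Delta$, so that $\mE(f_0)\le u$ and $v>r_*$. Define
\begin{gather*}
T:=\tau\wedge(\zeta^2+Ar^2),\qquad W_f:=\ell_f-\zeta^2,\qquad U_f:=[W_f]_T,\qquad Z_f:=(6|U_f|-T)_+,\\
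Q_f:=(|W_f|\wedge\tau)\Ind\{|W_f|>T/6\},\qquad V_f:=(\ell_f\wedge\tau)\Ind\{\ell_f>4(\zeta^2+Ar^2)\}.
\end{gather*}
Observe that $PW_f=\mE(f)$ and that $T\,\Ind\{|W_f|>T/3\}\le Z_f\le6Q_f$.

\begin{lem}
For all $f,g\in\mF$, at every point $(x,y)$,
\begin{align}
|\phi(f,g)-(U_f-U_g)|&\le7(Z_f+Z_g)+2V_f,\label{eq.p1}\\
\chi(f,g)&\le4(Z_f+Z_g)+V_f,\label{eq.p2}\\
V_f&\le\chi(f,g)+4Q_g.\label{eq.p3}
\end{align}
In particular, $V_f\le4Q_f$.
\end{lem}

\begin{proof}
Suppose first that $|W_f|\vee|W_g|\le T/3$. The clipping level of $\phi$ is then at least $2T/3$, so $\phi(f,g)=W_f-W_g=U_f-U_g$. Also $\ell_f-2\ell_g\le T-\zeta^2\le Ar^2$, so $\chi(f,g)=0$.

Otherwise $T\le Z_f+Z_g$. In this case~\eqref{eq.p1} and~\eqref{eq.p2} follow from
\[
|U_f-U_g|\le2T,\qquad |\phi(f,g)|\le\tau\wedge(\ell_f+Ar^2)\le5T+2V_f,\qquad \ell_f\wedge\tau\le4T+V_f .
\]

Inequality~\eqref{eq.p3} needs proof only when $4(\zeta^2+Ar^2)<\ell_f\le2(\ell_g+Ar^2)$. Then $W_g>\ell_f/4>T$, so $4Q_g\ge\ell_f\wedge\tau$. The last claim is the case $g=f$.
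\end{proof}

\begin{lem}\label{lem.bias}
If $\|h_f\|_2\le v$, then $\|W_f\|_{q/2}\le Br^2/\delta$, $|PU_f-\mE(f)|\le u$ and $PQ_f\le u$.
\end{lem}

\begin{proof}
Since $W_f=h_f(h_f-2\zeta)$, we have $\|W_f\|_{q/2}\le\theta^2v(v+2\sigma^*)\le Br^2/\delta$. By~\eqref{eq.tail} with $\eps=\delta$, the integral of $|W_f|$ over $\{|W_f|>\tau/6\}$ is at most $u/2$.

Next, $|W_f|\le13h_f^2+\zeta^2/12$. On $\{|W_f|>(\zeta^2+Ar^2)/6\}$ this gives $Ar^2/6<|W_f|\le26h_f^2$. Since $\|26h_f^2\|_{q/2}\le Br^2$, inequality~\eqref{eq.tail} with $\eps=1$ bounds the integral of $|W_f|$ over this set by $u/2$. Hence $P(|W_f|\Ind\{|W_f|>T/6\})\le u$, which proves the other two claims.
\end{proof}

\begin{lem}\label{lem.step}
Let $N\le cn\delta^\nu$. With probability at least $1-C\exp(-cn\delta^{\bar\nu})$, for any input set $\mC_j$ in Step~3,
\[
f_0\in\mC_j\subset\{\mE\le r^2\}\quad\Longrightarrow\quad f_0\in\mC_{j+1}\subset\{\mE\le r^2/4\}.
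\]
\end{lem}

\begin{proof}
\emph{The event.} When $\|h_g\|_2\le v$, the functions $U_g,Z_g,Q_g$ and $\phi(f_0,g)$ are of type $\delta$ in the sense of Lemma~\ref{lem.conc}. We require~\eqref{eq.near} and the three properties below, each of which has the stated probability.

(i) As functions of $h_g(x)$, both $U_g$ and $Z_g$ vanish at zero and are Lipschitz with constant $12\sqrt{\zeta^2+T}\le12\sqrt A(|\zeta|+v)$. Lemma~\ref{lem.contr} bounds their expected uniform deviations by $96\sqrt A\gamma v^2\le u/8$. By Lemmas~\ref{lem.conc} and~\ref{lem.bias},
\[
|\hP_aU_g-\mE(g)|\le2u,\qquad \hP_aZ_g\le7u\qquad\text{for all }g\preceq f_0\text{ with }\|h_g\|_2\le v.
\]

(ii) By Lemma~\ref{lem.conc} for a single function, $\hP_aQ_{f_0}\le2u$. Apply also Lemma~\ref{lem.wit} to the deterministic set $\{g\in\mF:\|h_g\|_2\le r\}$. For every $f$ in this set, we obtain $g\preceq f$ in the set with $\max_a\hP_aQ_g\le2u$.

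(iii) Consider the following set, which depends only on the clean first half:
\[
G:=\{g\in\mF:\ \|h_g\|_2\le r,\ |P_1\phi(f_0,g)-\mE(f_0)+\mE(g)|>700u\}.
\]
For $\|h_g\|_2\le r$, inequality~\eqref{eq.p1} and Lemma~\ref{lem.bias} give
\[
|P\phi(f_0,g)-\mE(f_0)+\mE(g)|\le2u+84u+8u=94u,
\]
and we have $P\lambda_v(f_0-g)\le2\alpha$. Let $E_g$ be the event that $|(P_2-P)\phi(f_0,g)|\le u$ and $P_2\lambda_v(f_0-g)\le3\alpha$. Its probability is controlled by Lemma~\ref{lem.conc} and Hoeffding's inequality. The outliers move each empirical mean of $\phi(f_0,g)$ by at most $u/2$. By Lemma~\ref{lem.wit}, for every $f\in G$ there is therefore $g\preceq f$ with
\[
f_0\sim g\qquad\text{and}\qquad|(\hP_1-\hP_2)\phi(f_0,g)|>500u .
\]

\emph{The first filter.} Every $f\in\mC_j$ has $\|h_f\|_2\le r$. If $g\preceq f_0$ and $g\sim f_0$, then $\|h_g\|_2\le v$ by~\eqref{eq.near}. Then~\eqref{eq.p2}, (i) and (ii) give $\hP_a\chi(f_0,g)\le56u+8u$. Hence $f_0\in\mC'$.

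Now let $f\in\mC'$ with $f\preceq f_0$. The function $g\preceq f$ given by (ii) satisfies $g\sim f$, by~\eqref{eq.near}. So~\eqref{eq.f1} and~\eqref{eq.p3} give $\hP_aV_f\le72u$.

\emph{The second filter.} Let $(f,g)\in\Pi(\mC',f_0)$. Then $\|h_g\|_2\le v$. By~\eqref{eq.p1}, (i) and the bound on $V_f$,
\begin{equation}\label{eq.acc}
|\hP_a\phi(f,g)-\mE(f)+\mE(g)|\le4u+98u+144u=246u .
\end{equation}
Hence $f_0\in\mC''$. We claim that
\begin{equation}\label{eq.acc2}
|\hP_1\phi(f_0,f)-\mE(f_0)+\mE(f)|\le701u\qquad\text{for all }f\in\mC''.
\end{equation}
If $f\preceq f_0$, then $(f_0,f)\in\Pi(\mC',f_0)$ by~\eqref{eq.near}, and~\eqref{eq.acc} applies. If $f_0\preceq f$ and $f\in G$, then (iii) gives a pair $(f_0,g)\in\Pi(\mC',f)$ that violates~\eqref{eq.f2}. So $f\notin G$, and~\eqref{eq.acc2} holds in this case too.

\emph{The third filter.} Since $\mE(f_0)\le u$, inequality~\eqref{eq.acc2} gives $\hP_1\phi(f_0,f)\le702u$ for all $f\in\mC''$. Hence $f_0\in\mC_{j+1}$. If $f\in\mC_{j+1}$, then $\hP_1\phi(f,f_0)\le800u$. Antisymmetry and~\eqref{eq.acc2} yield $\mE(f)\le1502u\le r^2/4$.
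\end{proof}

\subsection{One interval for the noise level}

\begin{lem}\label{lem.sigma}
Let $N\le cn\delta^{2\nu}$. With probability at least $1-C\exp(-cn\delta^{2\bar\nu})$, for any input set $\mC_j$ in Step~4,
\[
f_0\in\mC_j\subset\{\mE\le r^2\}\quad\Longrightarrow\quad|\Sigma_j-\sigma^{*2}|\le2v^2 .
\]
\end{lem}

\begin{proof}
Work on the event~\eqref{eq.near}. For the lower bound, put $\Lambda_g:=\min\{\ell_g,4\zeta^2,\tau'\}$. We have $\ell_g\wedge4\zeta^2\ge\zeta^2-2\zeta h_g-h_g^2$. Since $\|4\zeta^2\|_{q/2}\le Br^2/\delta^2$, inequality~\eqref{eq.tail} with $\eps=\delta^2$ gives $P(4\zeta^2-\tau')_+\le u$. By~\eqref{eq.conv},
\[
P\Lambda_g\ge\sigma^{*2}-v^2-u\qquad\text{when }\|h_g\|_2\le v.
\]
The functions $\Lambda_{f^*}$ and $\Lambda_g-\Lambda_{f^*}$ are of type $\delta^2$, and $\Lambda_g$ is $4|\zeta|$-Lipschitz in $h_g(x)$. By Lemmas~\ref{lem.contr} and~\ref{lem.conc}, with the stated probability,
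\[
\hP_1(\ell_g\wedge\tau')\ge\hP_1\Lambda_g\ge\sigma^{*2}-v^2-3u\qquad\text{for all }g\preceq f_0\text{ with }\|h_g\|_2\le v.
\]
By~\eqref{eq.near}, this covers every pair in $\Pi(\mC_j,f_0)$. Taking $f=f_0$ in the definition of $\Sigma_j$ gives $\Sigma_j\ge\sigma^{*2}-2v^2$.

For the upper bound, $\mE(g)\le r^2$ implies $\|\ell_g\|_{q/2}\le4\theta^2S^2$, so $\ell_g\wedge\tau'$ is of type $\delta^2$. Apply Lemmas~\ref{lem.conc} and~\ref{lem.wit} to the deterministic set $\{\mE\le r^2\}$. With the stated probability, every $f'$ in this set has some $g\preceq f'$ in the set with $\hP_1(\ell_g\wedge\tau')\le\sigma^{*2}+r^2+u$. Given $f\in\mC_j$, let $f'$ be whichever of $f,f_0$ has the smaller penalty. The corresponding $g$ satisfies $g\sim f'$ by~\eqref{eq.near}, so $(f',g)\in\Pi(\mC_j,f)$. Hence $\Sigma_j\le\sigma^{*2}+2v^2$.
\end{proof}

\subsection{Contraction rates and risk bound}

Since $1\le t\le cn$, any bounded number of events from Lemma~\ref{lem.pilot} hold together with probability at least $1-e^{-t}/2$, once $c$ is small enough.

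\emph{The case $\sigma^*=\Delta=0$.} Apply both parts of Lemma~\ref{lem.pilot} at $v=2^{-k}$. By Fatou's lemma, with probability at least $1-e^{-t}$ they hold for infinitely many $k$. Then $\widehat v=0$ and $f_0\in\bigcap_v\mA(v)\subset\{\Risk=0\}$, which proves the theorem in this case.

Now let $\sigma^*>0$ and $v_1:=2(\sigma^*+\Delta)/\alpha$. Lemma~\ref{lem.pilot} gives $\mA(\sigma^*)=\emptyset$ and $f_0\in\mA(v_1)$. Therefore
\begin{equation}\label{eq.S}
4\sigma^*/\alpha<S\le8v_1/\alpha .
\end{equation}

\emph{The case $\Delta>\sigma^*$.} The first part of Lemma~\ref{lem.pilot}, at $v=8v_1/\alpha$, gives $\Risk(\widehat f)\le C\Delta^2$. Also $|\widehat\sigma^2-\sigma^{*2}|\le S^2\le C\Delta^2$, and no level meets the condition for~\eqref{eq.mainC}.

\emph{The case $\Delta\le\sigma^*$.} By~\eqref{eq.S}, we have $v_1<S\le32\sigma^*/\alpha^2$, and $S$ lies in a deterministic set of at most $1+\log_2(8/\alpha)$ values. We intersect all remaining events over these values. Lemma~\ref{lem.pilot} gives $f_0\in\mC_0\subset\{\mE\le S^2\}$, and $\sigma^{*2}\in I_0$. For a large constant $C_1$, set
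\[
\delta_1:=100\Delta/\sigma^*+C_1\omega,\qquad \delta_2:=100\Delta/\sigma^*+\sqrt{C_1\omega}.
\]
Decreasing $c$ in the theorem ensures $C_1\omega\le1$, so $1/n<\delta_1\le\delta_2$. Lemma~\ref{lem.step} applies at each level with $2^{-j}\ge\delta_1$, and Lemma~\ref{lem.sigma} at each level with $2^{-j}\ge\delta_2$. For $C_1$ large, their total failure probability is at most
\[
C\sum_{k\ge0}\exp(-cC_1^24^kt)\le e^{-t}/2 .
\]
By induction, $f_0\in\mC_j\subset\{\mE\le4^{-j}S^2\}$ up to and including the first $j$ with $2^{-j}<\delta_1$. This proves~\eqref{eq.mainC}. The sets are nested, so $\widehat f$ belongs to all of these. Hence $\mE(\widehat f)\le\delta_1^2S^2$, which gives~\eqref{eq.mainf}.

Likewise, $\sigma^{*2}\in I_{j+1}$ whenever $2^{-j}\ge\delta_2$. At the last such level, $I_{j+1}$ also contains $\widehat\sigma^2$ and has length at most $16\delta_2^2S^2/\alpha^2$. If there is no such level, then $\delta_2>1$ and the same is true of $I_0$. This proves~\eqref{eq.mains}.\qed

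\subsection{Proof of Corollary~\ref{cor.norm}}

Every $g\in\mF$ with $\|g\|<\|f^*\|+0.7\rho$ satisfies
\begin{equation}\label{eq.cone}
\|h_g\|\le\rho\max(1,\|h_g\|_2/\bar r).
\end{equation}
Otherwise $f:=f^*+\rho h_g/\|h_g\|$ lies on the segment from $f^*$ to $g$, with $\|h_f\|=\rho$ and $\|h_f\|_2\le\bar r$. Convexity of the norm gives $\|f\|<\|f^*\|+0.7\rho$, contrary to~\eqref{eq.se}.

Take $f_0=f^*$, so that $H=\{h_g:g\preceq f^*\}$ by convexity. For $r\ge\bar r$, inequality~\eqref{eq.cone} gives $H_r\subset(r/\bar r)\mathbb B$. Thus $\Rad(1,H_r)\le\gamma r$ and $\Rad(\zeta,H_r)\le\bar rr$, whence $r_*(f^*)\le\bar r/\gamma$. Finally, $f^*\in\mC_j$ by~\eqref{eq.mainC}, so $\|\widehat f_j\|\le\|f^*\|+\rho/2$. Combine~\eqref{eq.cone} with~\eqref{eq.mainC}.\qed

\section{Proofs for the high-dimensional sparse linear regression}

\subsection{Proof of Theorem~\ref{thm.sparse}}

The next lemma is a version of Mendelson's multiplier inequality~\cite{M17}. We prove it in order to make the required number of moments explicit.

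\begin{lem}\label{lem.mult}
Let $P\in\mP_s$, $\psi(s)\le1$ and $w\in L^q(P)$. The class $H'=\{x\mapsto x^\top\beta:|\beta|_0\le2s,\ |\beta|_2\le1\}$ satisfies $\Rad(w,H')\le C\|w\|_q\psi(s)$.
\end{lem}

\begin{proof}
Let $k:=2\max\{1,\lfloor\log(ed/s)/4\rfloor\}$. Then $k\le2\log(ed/s)$, $(d/s)^{1/k}\le e^4$, and the coordinate moment bounds are available up to order $2k\vee4\nu$. Write $w_i:=w(X_i,Y_i)$ and $z:=\sum_{i\le m}\xi_iw_iX_i$. H\"older's inequality gives $\Rad(w,H')\le m^{-1}(2s)^{1/2-1/k}\E|z|_k$. It suffices to prove
\begin{equation}\label{eq.z}
\E|z|_k\le C\|w\|_q\sqrt{mk}\,d^{1/k}.
\end{equation}
Put $b:=(n/k)^{1/(2\nu)}$, $\bar w:=(m^{-1}\sum_i|w_i|^q)^{1/q}$ and
\[
R_j:=\sum_i|X_{ij}|^{2\nu}\Ind\{|X_{ij}|\le b\},\qquad R_j':=\sum_iX_{ij}^2\Ind\{|X_{ij}|>b\}.
\]
Apply the Khintchine and H\"older inequalities to the terms with $|X_{ij}|\le b$, using $1/q+1/(2\nu)=1/2$. Apply the Cauchy--Schwarz inequality to the other terms. This gives
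\[
(\E_\xi|z_j|^k)^{1/k}\le\bar w\sqrt{mk}\,\Gamma_j,\qquad \Gamma_j:=(R_j/m)^{1/(2\nu)}+(R'_j/k)^{1/2}.
\]
Since $\E\bar w^2\le\|w\|_q^2$, inequality~\eqref{eq.z} follows once $(\E\Gamma_j^k)^{1/k}\le C$.

Suppose that i.i.d.\ variables $y_i\ge0$ satisfy $\E y_i^l\le D^ll!\,k/n$ for all integers $1\le l\le k/2$. The multinomial expansion gives
\[
\frac{\E(\sum_iy_i)^{k/2}}{(k/2)!\,(2D)^{k/2}}\le\Big(1+\sum_{l=1}^{k/2}\frac{\E y_1^l}{l!\,(2D)^l}\Big)^m\le e^{k/2},
\]
so $\sum_iy_i$ has $L^{k/2}$ norm at most $eDk$. The summands of $(k/n)R_j$ satisfy the hypothesis with $D=C$, since they lie in $[0,1]$ and have mean at most $Ck/n$. So do those of $R'_j$, because their $l$-th moment is at most
\[
(\E|X_{1j}|^{4l})^{1/2}\,(b^{-4\nu}\E|X_{1j}|^{4\nu})^{1/2}\le C(4L^2l)^l\,k/n.
\]
Thus $R_j/m$ and $R'_j/k$ have bounded $L^{k/2}$ norms. As $\nu>1$, this bounds $(\E\Gamma_j^k)^{1/k}$.
\end{proof}

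With $f_0=f^*$ we have $H_r\subset rH'$. Lemma~\ref{lem.mult} gives $\Rad(1,H_r)\le C\psi(s)r\le\gamma r$ and $\Rad(\zeta,H_r)\le C\sigma^*\psi(s)r$. Hence $r_*(f^*)\le C\sigma^*\psi(s)$, and Theorem~\ref{thm.main} gives~\eqref{eq.sp}, including when $\sigma^*=0$.

If $\omega\le2\psi(s)$ and $c$ is small, then $\sigma^*/2\le\widehat\sigma\le2\sigma^*$. Therefore
\[
|\widehat\beta-\widehat\beta^{(s)}|_2\le|\widehat\beta-\beta^*|_2\le6C_0\widehat\sigma\psi(s),
\]
so $\widetilde s\le s$. Since $\psi$ is increasing, $|\widehat\beta^{(\widetilde s)}-\beta^*|_2\le C\sigma^*\psi(s)$. This difference is $2s$-sparse, and H\"older's inequality gives the $\ell_p$ bounds.\qed

\subsection{Proof of Theorem~\ref{thm.low}}

It is enough to prove a lower bound for each term separately. All the noise levels below lie in $[1/2,3]$. We exhibit two hypotheses with separated parameters, and say that an estimator fails if its error is at least half the separation on some dataset in $\mD(N)$.

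\emph{The term $((N+t)/n)^{1/\nu}$.} Let $\eps:=\max\{N/(2n),t/(4n)\}\le1/2$, and couple the samples from two laws at total variation distance at most $\eps$. If $\eps=N/(2n)$, they differ in at most $N$ positions with probability at least $1/2$. If $\eps=t/(4n)$, they coincide with probability at least $e^{-t/2}$. On these events the estimator fails under one of the two laws. One of the two failure probabilities therefore exceeds $e^{-t}$.

Let $\eta$ be symmetric, with $|\eta|=\eps^{-1/q}$ with probability $\eps$ and $|\eta|=1$ otherwise. Then $\E|\eta|^q\le2$ and $\E\eta^2-1\ge c\eps^{1/\nu}$. For the first part, take $X$ standard Gaussian, $\beta^*=0$, and independent noise that is either Rademacher or distributed as $\eta$.

For the second part, take $X=\eta$ and an independent Rademacher variable $\xi$. Compare $Y=\xi$ with $Y=\xi+X\Ind\{|X|>1\}$. The best slopes are $0$ and $\eps^{1/\nu}/\E\eta^2\in[\eps^{1/\nu}/2,1]$. In both models $|\zeta|\le1+|X|$ and $\sigma^*\ge1$, so Assumption~\ref{ass} holds.

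\emph{The term $\sqrt{t/n}$.} Take standard Gaussian $X$ and independent Gaussian noise. For the first part, set $\beta^*=0$ and compare the variances $1$ and $1+\sqrt{t/n}$. For the second, set $\sigma^*=1$ and compare the slopes $0$ and $\sqrt{t/n}$. The Kullback--Leibler divergence between the samples is at most $t/2$. By~\cite[Theorem~2.2]{Tsy}, one failure probability is at least $e^{-t/2}/4>e^{-t}$.

\emph{The sparse term.} This is the standard mixture argument of~\cite{ITV,VG}. Under the null hypothesis, $(X,Y)$ is standard Gaussian in $\R^{d+1}$. Under the alternative, $\beta$ has $s$ entries equal to $b$ on a uniformly random support, where $b^2:=\log(1+d/s^2)/(2n)$. The design is unchanged, and the noise is independent and Gaussian with variance $1-sb^2\ge1/2$. The noise levels differ by at least $sb^2/2$.

For one observation, the product of the likelihood ratios at $\beta$ and $\beta'$ has null expectation $(1-\beta^\top\beta')^{-1}\le e^{2\beta^\top\beta'}$. The overlap of two independent supports is hypergeometric, so it is dominated in convex order by a binomial variable with parameters $(s,s/d)$. The second moment of the mixture likelihood ratio is thus at most
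\[
\Big(1+\frac sd\big(e^{2nb^2}-1\big)\Big)^s\le e .
\]
An event of null probability at most $1/8$ then has mixture probability at most $\sqrt{e/8}<0.6$. Hence some failure probability is at least $1/8>e^{-t}$.\qed

\section{Auxiliary results}\label{app.aux}

\begin{lem}\label{lem.wit}
Let $G\subset\mF$ be determined by a $\sigma$-field $\mathcal G$, possibly trivial. Let $(E_g)_{g\in\mF}$ be a family of events independent of $\mathcal G$, with $\mathbb P(E_g)\ge1-p$ for every $g$ that can belong to $G$. With probability at least $1-p$, for every $f\in G$ there is $g\in G$ such that $g\preceq f$ and $E_g$ occurs.
\end{lem}

\begin{proof}
Condition on $\mathcal G$ and assume $G\ne\emptyset$. If $\pi$ has a minimizer on $G$, it serves for every $f$. Otherwise, choose $g_k\in G$ with $\pi(g_k)\to\inf_G\pi$. By Fatou's lemma, infinitely many $E_{g_k}$ occur with probability at least $1-p$. Every $f\in G$ satisfies $g_k\preceq f$ for all large $k$.
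\end{proof}

\begin{lem}\label{lem.contr}
Let $v>r_*$, and let $\Psi(z,\cdot)$ be $M(|z|+v)$-Lipschitz for each $z\in\R$. Then
\[
\E\sup_{h\in H_v}\big|(P_a-P)\big(\Psi(\zeta,h)-\Psi(\zeta,0)\big)\big|\le8M\gamma v^2 .
\]
\end{lem}

\begin{proof}
Symmetrization and the contraction principle~\cite[Theorem~4.12]{LT} bound the left side by $4M\Rad(|\zeta|+v,H_v)$. The signs of $\zeta$ can be absorbed into the Rademacher variables. The bound is thus at most $4M\{\Rad(\zeta,H_v)+v\Rad(1,H_v)\}$, and~\eqref{eq.rstar} concludes.
\end{proof}

We use Talagrand's inequality in the following form~\cite{Bou}. For a class of functions with $|F|\le b$ and $PF^2\le V$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq.tal}
\sup_F|(P_a-P)F|\le2\,\E\sup_F|(P_a-P)F|+C\big(\sqrt{Vx/n}+bx/n\big).
\end{equation}

\begin{lem}\label{lem.conc}
Let $r>0$, $u=10^{-4}r^2$ and $0<\eps\le1$. Then
\begin{equation}\label{eq.tail}
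\|F\|_{q/2}\le Br^2/\eps\quad\Longrightarrow\quad P\big(|F|\Ind\{|F|>Ar^2\eps^{-\nu}/6\}\big)\le u/2 .
\end{equation}
Say that $F$ is of \emph{type} $\eps$ if $|F|\le6Ar^2\eps^{-\nu}$ everywhere and $\|F\|_{q/2}\le6Ar^2/\eps$.
\begin{enumerate}
\item If $N\le cn\eps^\nu$, every function of type $\eps$ satisfies $|(\hP_a-P_a)F|\le u/2$.
\item Consider either one function of type $\eps$, or a class of such functions with $\E\sup_F|(P_a-P)F|\le u/8$. Then $\sup_F|(P_a-P)F|\le u/2$ with probability at least $1-2\exp(-cn\eps^{\bar\nu})$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\nu(q/2-1)=q/2$, Markov's inequality bounds the integral in~\eqref{eq.tail} by $B^{q/2}(A/6)^{1-q/2}r^2$. This equals $u/2$ by~\eqref{eq.const}. The first item follows from $|(\hP_a-P_a)F|\le(4N/n)\sup|F|$.

For the second item, we have $PF^2\le36A^2r^4\eps^{-\bar\nu}$. This is immediate for $q\ge4$. For $q<4$ it follows from $PF^2\le\|F\|_{q/2}^{q/2}\sup|F|^{2-q/2}$ and $q/2+\nu(2-q/2)=\nu$. Apply Bernstein's inequality to a single function, or~\eqref{eq.tal} to a class, with $x=cn\eps^{\bar\nu}$.
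\end{proof}

\end{document}
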